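# Sharp parameter thresholds for the multi-step hybrid viscosity method under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-step hybrid viscosity method of Latif, Ceng and Ansari for a system of variational inequalities and for a triple hierarchical variational inequality. The step sizes $\lambda_n\to0$ and the weights $\alpha_n$ are nonincreasing, with $\sum\lambda_n=\infty$ and $1/\alpha_{n+1}-1/\alpha_n=O(\lambda_n)$. The inner weights stay away from $0$ and $1$, and the resolvent parameters stay away from $0$. Under a Hölder error bound with exponent $\theta>1$, the one-step method converges when $\lambda_n=o(\alpha_n^\theta)$. We show that the multi-step method needs more.

If the outer mapping alone satisfies the error bound, so that all inner constraints are redundant, the exact condition for convergence on every instance is $\lambda_n=o(\alpha_n^{2\theta-1})$. One example in $\mathbb R^3$ proves necessity. If the constraints satisfy the bound only jointly, the same condition is exact for slowly varying inner parameters. It becomes $\lambda_n=o(\alpha_n^{4\theta-3})$ when the last inner weight alternates between two values, and here our example is infinite-dimensional. For the triple hierarchical problem, $\alpha_n\to0$ must be added in each case. No assumption is made on the iterates.

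**MSC:** 49J40; 47H05; 47H09; 47J25

**Keywords:** multi-step hybrid viscosity method; triple hierarchical variational inequalities; Hölder error bounds; redundant constraints; counterexamples

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The operator $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $f:C\to H$ is a $\rho$-contraction. The mappings $S,T,S_1,\dots,S_N:C\to C$, with $N\ge1$, are nonexpansive. We fix
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

Let $\Theta,h:C\times C\to\mathbb R$ be monotone bifunctions such that, for all $x\in C$ and $r>0$, some $u=T_rx\in C$ satisfies
$$\Theta(u,y)+h(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
This holds under the hypotheses of [1, Lemma 1.1]. Let $EP(\Theta,h)$ be the set of $u\in C$ with $\Theta(u,\cdot)+h(u,\cdot)\ge0$, and assume that
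$$\Omega:=\operatorname{Fix}(T)\cap\bigcap_i\operatorname{Fix}(S_i)\cap EP(\Theta,h)\neq\emptyset .$$

Latif, Ceng and Ansari [1] posed the following two problems.

**Problem 1.1** Find $x^*\in\Omega$ such that
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0\quad\text{and}\quad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega .$$

**Problem 1.2** Let $\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,x-z\rangle\ge0,\ \forall x\in\Omega\}$. Find $x^*\in\Xi$ such that
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Xi .$$

To solve them, they inserted the inner loop of Marino, Muglia and Yao [2] into the one-step method of Ceng, Ansari and Yao [3].

**Algorithm 1.1** Given $x_1\in C$, numbers $\lambda_n,\alpha_n,\beta_{n,i}\in(0,1)$ and $r_n>0$, put
$$\begin{cases}
y_{n,0}=u_n=T_{r_n}x_n,\\
y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\qquad i=1,\dots,N,\\
x_{n+1}=P_C\big[\lambda_n\gamma(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(I-\lambda_n\mu F)Ty_{n,N}\big].
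\end{cases}$$

The analysis of Problem 1.2 in [1] and [3] uses an error bound, called (C7) in [1]:
$$\|x-Tx\|\ge\bar k\,d(x,\Omega)^\theta,\qquad \bar k>0.\tag{E1}$$
Theorem 4.1 of [3] also assumes, among other things, that $\alpha_n\to0$, that $\lambda_n=o(\alpha_n^\theta)$ and that the iterates are bounded. Theorem 3.2 of [1] drops these three assumptions and keeps $\alpha_n$ away from zero. In exchange, it assumes that every weak cluster point of $\{x_n\}$ lies in $\Xi$. We ask which conditions on the parameters can replace this hypothesis on the iterates.

Condition (E1) forces $\Omega=\operatorname{Fix}(T)$, so every constraint in the inner loop is redundant. One might therefore expect the condition of [3] to suffice. We show that it does not. We also treat the weaker joint bound
$$\mathcal R(x):=\|x-Tx\|+\sum_i\|x-S_ix\|+\|x-T_rx\|\ge\bar k\,d(x,\Omega)^\theta,\tag{E2}$$
under which no constraint need be redundant. Here $r$ is the constant in (A3) below.

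Our standing assumptions, with positive constants $K,b,r$, are:

- **(A1)** $\{\lambda_n\}$ is nonincreasing, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
- **(A2)** $\{\alpha_n\}$ is nonincreasing and $1/\alpha_{n+1}-1/\alpha_n\le K\lambda_n$.
- **(A3)** $b\le\beta_{n,i}\le1-b$ and $r_n\ge r$.

In one case we also require slow variation of the inner parameters:

- **(A4)** $\sum_i|\beta_{n+1,i}-\beta_{n,i}|+|r_{n+1}-r_n|\le K\alpha_n\lambda_n$.

For $\theta>1$, we prove that the following conditions are necessary and sufficient for strong convergence to the solution on every solvable instance of Problem 1.1. For Problem 1.2 one adds $\alpha_n\to0$.

| Error bound | Inner parameters | Exact condition |
|---|---|---|
| (E1) | arbitrary, subject to (A3) | $\lambda_n=o(\alpha_n^{2\theta-1})$ |
| (E2) | satisfy (A4) | $\lambda_n=o(\alpha_n^{2\theta-1})$ |
| (E2) | $\beta_{n,N}$ alternates between two distinct values | $\lambda_n=o(\alpha_n^{4\theta-3})$ |

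The last condition is sufficient for all inner parameters satisfying (A3). Thus an alternation of any fixed amplitude is already the worst case.

Sufficient conditions coupling the parameters to the growth of the lowest level appear in Cabot [4], Maingé and Moudafi [5], and Yao, Chen and Xu [6]. Recent trilevel results of this kind [7, 8] describe the lowest level by one operator. Regularity and convergence rates for families of operators are studied in [9, 10], and Hölder rates for Halpern iterations in [11]. From [9, 10] we take the standard device of bounding squared residuals by a decrease of squared distance. We know of no earlier necessary coupling condition for Algorithm 1.1, and of no result showing that the threshold depends on the oscillation of the inner weights.

## 2 Some basic results

The letter $c$ denotes positive constants that depend only on the problem data and the parameter sequences. Put $\sigma=\gamma(1-\rho)$ and
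$$g_\alpha=\alpha f+(1-\alpha)S,\qquad A_\alpha=\mu FT-\gamma g_\alpha .$$
The operators $A_\alpha$ are Lipschitz, and bounded on bounded sets, uniformly in $\alpha\in[0,1]$. For $0<\lambda\le1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitz [12, Lemma 3.1]. Hence
$$T-\lambda A_\alpha\quad\text{is }(1-\sigma\alpha\lambda)\text{-Lipschitz}.\tag{2.1}$$
If $Q$ is nonexpansive and $Qp=p$, then $I-Q$ is monotone and
$$\|x-Qx\|^2\le2\langle x-Qx,x-p\rangle.\tag{2.2}$$

Adding two instances of (1.1) gives
$$\Big\langle\frac{x-T_sx}{s}-\frac{z-T_tz}{t},\,T_sx-T_tz\Big\rangle\ge0.\tag{2.3}$$
Consequently $T_s$ is single-valued and firmly nonexpansive, $\operatorname{Fix}(T_s)=EP(\Theta,h)$, and
$$\|T_tx-T_sx\|\le|1-t/s|\,\|x-T_sx\|.\tag{2.4}$$

Write $y_{n,N}=U_nx_n$. With $u=T_{r_n}x$ and $S_0=I$, we have $U_nx=\sum_{i=0}^Nw_{n,i}S_iu$, where
$$w_{n,0}=\prod_k(1-\beta_{n,k}),\qquad w_{n,i}=\beta_{n,i}\prod_{k>i}(1-\beta_{n,k}).$$
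These weights are at least $b^N$ and sum to one. So $U_n$ is nonexpansive and fixes every point of $\Omega$. Define
$$R_n(x)=\|x-u\|+\sum_i\|u-S_iu\|,\qquad D_n(x,z)=\|x-z\|^2-\|U_nx-z\|^2,$$
and $G=(I-T_r)+\sum_i(I-S_i)$.

**Lemma 2.1** *Assume* (A3). *For $x,z\in C$ and $p\in\Omega$:*

(i) *$R_n(x)^2\le cD_n(x,p)$ and $\mathcal R(x)\le c\,(R_n(x)+\|x-TU_nx\|)$;*

(ii) *$D_n(x,z)\ge-2\|z-p\|R_n(x)$;*

(iii) *$\langle Gz,x-z\rangle\le c\,(D_n(x,p)+\|z-p\|R_n(x))$;*

(iv) *under* (A4), *$\|U_{n+1}x-U_nx\|\le c\,\alpha_n\lambda_nR_n(x)$.*

*Proof* Put $e_i=u-S_iu$, $w_i=w_{n,i}$, $R=R_n(x)$ and $d=\|z-p\|$. By the Cauchy–Schwarz inequality and (2.2),
$$\Big\|\sum_{i\ge1}w_ie_i\Big\|^2\le2(1-w_0)\sum_{i\ge1}w_i\langle e_i,u-p\rangle.$$
Expanding the squares in $D_n(x,p)$ therefore gives
$$D_n(x,p)\ge\|x-u\|^2+2\langle x-u,u-p\rangle+2w_0\sum_{i\ge1}w_i\langle e_i,u-p\rangle.\tag{2.5}$$
Every term on the right is nonnegative, and (2.2) yields the first part of (i). The second part follows from
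$$\|x-U_nx\|\le R,\qquad \|x-S_ix\|\le2R,\qquad \|x-T_rx\|\le2R,$$
where the last estimate uses (2.4).

Part (ii) follows from the identity $D_n(x,z)=D_n(x,p)+2\langle x-U_nx,p-z\rangle$.

For (iii), monotonicity of $I-S_i$ and the bound $\|z-S_iz\|\le2d$ give
$$\langle z-S_iz,x-z\rangle\le\langle e_i,u-z\rangle+2dR\le\langle e_i,u-p\rangle+3dR.$$
For $z'=T_rz$ we have $\|z-z'\|\le d$ and $\|z'-p\|\le d$. By (2.3),
$$\langle z-z',x-z\rangle\le\frac r{r_n}\langle x-u,u-z'\rangle+dR\le\langle x-u,u-p\rangle+2dR.$$
Add these inequalities and use (2.5).

Finally, (iv) follows from (2.4), the formula $U_nx=u-\sum_{i\ge1}w_ie_i$, and the Lipschitz dependence of the $w_i$ on the $\beta_{n,k}$. ∎

Define
$$\Phi_{n,\alpha}x=P_C\big[\lambda_n\gamma g_\alpha(x)+(I-\lambda_n\mu F)TU_nx\big].$$
This mapping is $(1-\sigma\alpha\lambda_n)$-Lipschitz, and $x_{n+1}=\Phi_{n,\alpha_n}x_n$.

**Lemma 2.2** *Suppose that $z=P_C[Tz-\lambda_nA_\alpha z+e]$ for some $e\in H$, and let $x^+=\Phi_{n,\alpha}x$. Then*
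$$\|x^+-z\|^2\le\|x-z\|^2-(1-\lambda_n\tau)D_n(x,z)-2\langle e,x^+-z\rangle .$$
*For $z\in\Omega$ one may take $e=\lambda_nA_\alpha z$.*

*Proof* Firm nonexpansiveness of $P_C$ gives $\|x^+-z\|^2\le\langle v-e,x^+-z\rangle$ for a vector $v$ with
$$\|v\|\le\lambda_n\tau\|x-z\|+(1-\lambda_n\tau)\|U_nx-z\|.$$
Now use $2\langle v,x^+-z\rangle\le\|v\|^2+\|x^+-z\|^2$ and the convexity of the square. ∎

By (2.1), $A_\alpha$ is $\sigma\alpha$-strongly monotone on $\Omega$. For $\alpha>0$, let $p_\alpha\in\Omega$ be the unique point with $\langle A_\alpha p_\alpha,x-p_\alpha\rangle\ge0$ for all $x\in\Omega$. Inserting $P_\Omega x$, we obtain
$$\langle A_\alpha p_\alpha,p_\alpha-x\rangle\le\|A_\alpha p_\alpha\|\,d(x,\Omega),\qquad\forall x\in H.\tag{2.6}$$
The next lemma is the classical Browder–Tikhonov argument [13].

**Lemma 2.3** *If $x^*$ solves Problem 1.1, then $p_\alpha=x^*$ for all $\alpha$. If $x^*$ solves Problem 1.2, then $p_\alpha\to x^*$ as $\alpha\to0$.*

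*Proof* The first assertion follows from $A_\alpha=\alpha A_1+(1-\alpha)A_0$. In the second case, monotonicity gives $\langle A_0p_\alpha,p_\alpha-x^*\rangle\ge0$. Hence $\langle A_1p_\alpha,p_\alpha-x^*\rangle\le0$, and
$$\sigma\|p_\alpha-x^*\|^2\le\langle A_1x^*,x^*-p_\alpha\rangle.$$
So $\{p_\alpha\}$ is bounded. Since $\langle A_\alpha x,x-p_\alpha\rangle\ge0$ on $\Omega$, Minty's lemma places its weak cluster points as $\alpha\to0$ in $\Xi$. The right-hand side above therefore has a nonpositive upper limit. ∎

For $0<\varepsilon\le1$, we call $J=\{m,\dots,n\}$ an *$\varepsilon$-window* if $\varepsilon\le\sum_J\alpha_j\lambda_j\le2\varepsilon$. We write $\Lambda=\sum_J\lambda_j$.

**Lemma 2.4** *Assume* (A1) *and* (A2). *Then $\sum\alpha_n\lambda_n=\infty$, so every large integer both begins and ends an $\varepsilon$-window. On each $\varepsilon$-window,*
$$\alpha_j\le\alpha_m\le e^{2K\varepsilon}\alpha_j,\qquad \varepsilon/\alpha_m\le\Lambda\le c/\alpha_m .$$

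*Proof* By (A2), $\alpha_j/\alpha_{j+1}\le\exp(K\alpha_j\lambda_j)$, which gives the displayed bounds. If $\sum\alpha_j\lambda_j$ were finite, then $\alpha_j$ would be bounded away from zero, contradicting (A1). ∎

## 3 Main results

We begin with the sufficient conditions. The error bounds are needed only near the solution.

**Theorem 3.1** *Assume* (A1)–(A3), *and let $\theta\ge1$. Suppose that $x^*$ solves Problem 1.1, or that $x^*$ solves Problem 1.2 and $\alpha_n\to0$. Then $x_n\to x^*$ strongly, from every starting point, in each of the following cases:*

(a) (E1) *holds near $x^*$ and $\lambda_n=o(\alpha_n^{2\theta-1})$;*

(b) (E2) *holds near $x^*$,* (A4) *holds, and $\lambda_n=o(\alpha_n^{2\theta-1})$;*

(c) (E2) *holds near $x^*$ and $\lambda_n=o(\alpha_n^{4\theta-3})$.*

*Proof* By Lemma 2.3, $p_{\alpha_n}\to x^*$. Let $C_0$ be the intersection of $C$ with a closed ball centered at $x^*$ on which the error bound holds. Both $T$ and $U_n$ map $C_0$ into itself.

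Fix $\varepsilon\in(0,1]$. For an $\varepsilon$-window $J=\{m,\dots,n\}$, put $\alpha=\alpha_m$. A *frozen orbit* is a sequence $\xi_m,\dots,\xi_{n+1}$ in $C$ with $\xi_{j+1}=\Phi_{j,\alpha}\xi_j$. All limits below are taken as $m\to\infty$.

**Step 1.** It suffices to find, on each window, one frozen orbit with
$$\max_j\|\xi_j-x^*\|\to0.\tag{3.1}$$

Indeed, $\alpha-\alpha_j\le c\varepsilon\alpha_j$ on $J$, so
$$\|x_{j+1}-\xi_{j+1}\|\le(1-\sigma\alpha_j\lambda_j)\|x_j-\xi_j\|+c\varepsilon\alpha_j\lambda_j .$$
It follows that
$$\|x_{n+1}-x^*\|\le e^{-\sigma\varepsilon}\|x_m-x^*\|+c\varepsilon^2+o(1).$$
The same bound without the factor $e^{-\sigma\varepsilon}$ holds for $\|x_j-x^*\|$, $j\in J$. Applying these bounds to consecutive windows gives $\limsup_j\|x_j-x^*\|\le c\varepsilon$, with $c$ independent of $\varepsilon$.

**Step 2.** Property (3.1) holds in case (b).

Start from $\xi_m=p_\alpha$, and suppose that $\xi_m,\dots,\xi_k\in C_0$ for some $k\le n$. Sums in this step run over $m\le j\le k$. Put
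$$d_j=d(\xi_j,\Omega),\quad v_j=\|\xi_{j+1}-\xi_j\|,\quad R_j=R_j(\xi_j),\quad E=\sum D_j(\xi_j,p_\alpha).$$
We have $\|\xi_{j+1}-TU_j\xi_j\|\le c\lambda_j$. In particular, $v_m\le c\lambda_m$ and $d_{j+1}\le d_j+c\lambda_j$. Lemma 2.1(iv) gives
$$v_{j+1}\le v_j+c(\lambda_j-\lambda_{j+1})+c\alpha_j\lambda_jR_j,\qquad m\le j<k .$$
Since $\sum R_j^2\le cE$ and $\sum(\alpha_j\lambda_j)^2\le2\alpha\lambda_m$, we obtain
$$v_j\le c\lambda_m+c(\alpha\lambda_mE)^{1/2}.$$
By (E2) and Lemma 2.1(i), $d_j^\theta\le c(R_j+v_j+\lambda_j)$. As $\Lambda\le c/\alpha$, and $\lambda_m\le\alpha$ for large $m$, this gives
$$\sum\lambda_jd_j^{2\theta}\le c\lambda_m(1+E).$$

Lemma 2.2, (2.6) and Hölder's inequality now yield
$$\|\xi_{k+1}-p_\alpha\|^2+\tfrac12E\le c\sum\lambda_j(d_j+\lambda_j)
\le c\Big(\frac{\lambda_m}{\alpha^{2\theta-1}}\Big)^{1/(2\theta)}(1+E)+\frac{c\lambda_m}{\alpha}.\tag{3.2}$$
For large $m$, the term in $E$ on the right is absorbed on the left. Thus $\|\xi_{k+1}-p_\alpha\|=o(1)$ uniformly in $k$, and $\xi_{k+1}\in C_0$. Induction on $k$ proves (3.1).

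**Step 3.** We construct two comparison points for cases (a) and (c).

In case (a) put $\vartheta=\theta$ and $G_0=0$. In case (c) put $\vartheta=2\theta-1$ and $G_0=G$. In both cases the hypothesis says that $\iota:=\lambda_m/\alpha^{2\vartheta-1}\to0$. Set
$$\delta=\alpha\,\iota^{1/(4\vartheta-2)},\qquad\nu=\delta^\vartheta .$$
Then
$$\delta/\alpha\to0,\qquad\delta\Lambda\to0,\qquad\lambda_m/\nu\le\lambda_m/\delta^{2\vartheta-1}=\iota^{1/2}\to0.\tag{3.3}$$

By (2.1), the Lipschitz operator $M=I-T+G_0+\nu A_\alpha$ is $\sigma\alpha\nu$-strongly monotone. Let $z\in C_0$ solve
$$\langle Mz,x-z\rangle\ge0,\qquad\forall x\in C_0.\tag{3.4}$$
Put $p=P_\Omega z\in C_0$ and $d=\|z-p\|$.

In case (a), taking $x=Tz$ gives $\|z-Tz\|\le c\nu$. In case (c), taking $x=p$ and using (2.2) gives $\mathcal R(z)^2\le c\nu d$. In either case the error bound implies $d^\vartheta\le c\nu$, that is,
$$d\le c\delta.\tag{3.5}$$

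Taking $x=p_\alpha$ in (3.4) and using (2.6), we get
$$\sigma\alpha\nu\|z-p_\alpha\|^2\le\nu\langle A_\alpha p_\alpha,p_\alpha-z\rangle\le c\nu\delta.$$
Hence $z\to x^*$ and $p\to x^*$. For large $m$ the point $z$ is interior to the ball, so (3.4) holds for all $x\in C$. Therefore $z=P_C(z-Mz)$, and Lemma 2.2 applies to $z$ at time $j$ with
$$e=-G_0z-(\nu-\lambda_j)A_\alpha z .$$

**Step 4.** Property (3.1) holds in cases (a) and (c).

We use a perturbed Lyapunov function, in the spirit of averaging theory [14]. Start from $\xi_m=p$ and put
$$\omega_j=\frac{\lambda_j}{\nu-\lambda_j},\qquad V_j=\|\xi_j-p\|^2+\omega_j\|\xi_j-z\|^2,\qquad D_j=D_j(\xi_j,p).$$
The $\omega_j$ are nonincreasing, and $\omega_j\le2\lambda_j/\nu=o(1)$.

Add the inequality of Lemma 2.2 at $p$ to $\omega_j$ times the one at $z$. By (3.5), the terms containing $A_\alpha$ nearly cancel:
$$2\lambda_j\big(\langle A_\alpha z,\xi_{j+1}-z\rangle-\langle A_\alpha p,\xi_{j+1}-p\rangle\big)\le c\lambda_j\delta(1+V_{j+1}).$$
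Lemma 2.1(i)–(iii) bounds the remaining terms, and we obtain
$$V_{j+1}\le V_j-\tfrac12D_j+c\omega_j\delta\big(\sqrt{D_j}+\sqrt{D_{j+1}}\big)+c\omega_jD_{j+1}+c\lambda_j\delta(1+V_{j+1}).$$
For large $m$, Young's inequality turns this into
$$V_{j+1}-\tfrac14D_{j+1}\le V_j-\tfrac14D_j+c\omega_j^2\delta^2+c\lambda_j\delta(1+V_{j+1}).$$

We have $0\le D_j\le V_j$ and $V_m=o(1)$. Moreover, by (3.3),
$$\sum_J\omega_j^2\delta^2\le4\iota^{1/2}\delta\Lambda\to0.$$
Summation gives $\frac34\max_jV_j\le o(1)(1+\max_jV_j)$. Hence $\max_jV_j\to0$, which proves (3.1). ∎

**Remark 3.1** If all $S_i=I$ and $\Theta=h=0$, then $R_j=0$ and $E=0$ in Step 2, so $d_j^\theta\le c\lambda_m$. The middle expression in (3.2) is then at most $c\lambda_m^{1/\theta}/\alpha$. Thus, under (A1), (A2) and (E1), the condition $\lambda_n=o(\alpha_n^\theta)$ of [3] suffices for the one-step method.

We next show that a single redundant projection raises the exponent to $2\theta-1$. The mapping $T$ below is a variant of a step of Rockafellar's proximal method of multipliers [15]. The inner loop discards part of the multiplier at every step, so the iteration behaves like a penalty method.

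**Theorem 3.2** *For every $\theta>1$ and $N\ge1$ there is an instance in $\mathbb R^3$ with the following properties.*

(i) *$C$ is compact, $T$ is firmly nonexpansive, and* (E1) *holds on all of $C$.*

(ii) *$S_N$ is an orthogonal projection, $S_i=I$ for $i<N$, and $\Theta=h=0$.*

(iii) *Problems 1.1 and 1.2 have the same solution $x^*$.*

(iv) *If* (A1)–(A3) *hold and $x_n\to x^*$ from some starting point, then $\lambda_n=o(\alpha_n^{2\theta-1})$.*

*Proof* **Step 1.** We define the instance.

Write points as $(s,t,q)$, and let $C=[1,3]\times[0,1]^2$. The function $\varphi(s,t)=s(t/s)^\theta$ is convex and continuously differentiable. By the gradient inequality,
$$M(s,t,q)=\big(q\,\partial_s\varphi,\ q\,\partial_t\varphi,\ q^\theta-\varphi\big)$$
is monotone on $C$. Let $T=(I+M+N_C)^{-1}$, where $N_C$ is the normal cone. This resolvent is a firmly nonexpansive self-mapping of $C$. It fixes the segment $\Omega_0=[1,3]\times\{0\}^2$.

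Take $F=I$ and $\mu=\gamma=\tau=1$, and put
$$S_N(s,t,q)=(s,t,0),\qquad S(s,t,q)=(s,1,0),\qquad f\equiv x^*=(2,0,0).$$

**Step 2.** Properties (i)–(iii) hold.

Let $Tx=(s,t,q)\notin\Omega_0$ and $e=x-Tx\in(M+N_C)(Tx)$. Note that $3^{1-\theta}t^\theta\le\varphi\le t^\theta$. Taking the signs of the normal cone into account, we find three cases:

- If $q\ge2t$, then $e_3\ge q^\theta-\varphi\ge q^\theta/2$.
- If $q\le t/3$, then $e_3\le q^\theta-\varphi\le-2(t/3)^\theta$.
- If $t/3<q<2t$, then $e_2\ge\theta q(t/s)^{\theta-1}\ge(t/3)^\theta$.

Thus $d(Tx,\Omega_0)^\theta\le c\|e\|$, and this is trivial when $Tx\in\Omega_0$. Since $C$ is bounded and $d(x,\Omega_0)\le d(Tx,\Omega_0)+\|e\|$, we obtain (E1) and $\Omega=\Omega_0$.

On $\Omega$ we have $I-S\equiv(0,-1,0)$, so $\Xi=\Omega$. Also $(I-f)x^*=0$. This proves (iii).

**Step 3.** Property (iv) holds.

Suppose that $x_j=(s_j,t_j,q_j)\to x^*$. Then $Ty_{j,N}=:(s_j',t_j',q_j')$ also tends to $x^*$. Put $\zeta_j=t_j'/s_j'$. For large $j$, the only constraints of $C$ that can be active at $Ty_{j,N}$ are $t\ge0$ and $q\ge0$. The projection in Algorithm 1.1 acts on a convex combination of points of $C$, so it has no effect. Using $q_j\le q_{j-1}'$, we get
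$$\begin{aligned}
s_{j+1}-s_j&=\alpha_j\lambda_j(2-s_j)+(1-\lambda_j)(\theta-1)q_j'\zeta_j^\theta,\\
t_{j+1}-t_j&\ge\lambda_j(1-\alpha_j-t_j)-\theta q_j'\zeta_j^{\theta-1},\\
q_j'&\le(1-b)q_{j-1}'+3\zeta_j^\theta .
\end{aligned}$$

Sum over a $1$-window $J=\{m,\dots,n\}$, and let $n\to\infty$. The first relation gives $\sum_Jq_j'\zeta_j^\theta\to0$. The third, multiplied by $q_j'$, gives
$$b\sum_J(q_j')^2\le(q_{m-1}')^2+3\sum_Jq_j'\zeta_j^\theta\to0 .$$
Since $\alpha_j\le\alpha_1<1$ and $\Lambda\ge1$, the second relation and Hölder's inequality give
$$\Lambda\le c\sum_Jq_j'\zeta_j^{\theta-1}\le c\Big(\sum_Jq_j'\zeta_j^\theta\Big)^{1-1/\theta}\Big(\sum_J(q_j')^2\Big)^{1/(2\theta)}|J|^{1/(2\theta)}.$$
Hence $\Lambda^{2\theta}=o(|J|)$. But $|J|\le\Lambda/\lambda_n$, and $\Lambda\ge e^{-2K}/\alpha_n$ by Lemma 2.4. Therefore $\lambda_n=o(\alpha_n^{2\theta-1})$. ∎

**Remark 3.2** A redundant equilibrium constraint has the same effect. Take all $S_i=I$ and $\Theta(x,y)=\frac12(y_3^2-x_3^2)$. Then $T_{r_n}$ multiplies $q$ by $1/(1+r_n)\le1/(1+r)$, and the proof is unchanged.

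The second example rests on parametric resonance. The mapping $T$ reverses the sign of certain coordinates. An inner weight of the same period converts the constant drift produced by $S$ into an oscillation of these coordinates.

**Theorem 3.3** *Let $\theta>1$, and assume* (A1)–(A3). *Suppose that $\beta_{n,N}=\beta_+$ for even $n$ and $\beta_{n,N}=\beta_-$ for odd $n$, where $\beta_+\ne\beta_-$. Suppose also that*
$$\lambda_n=o(\alpha_n^{2\theta-1}),\qquad\limsup_{n\to\infty}\lambda_n/\alpha_n^{4\theta-3}>0.$$
*Then there is an instance on the closed unit ball $C$ of $\ell^2$ such that $\Omega=\{0\}$,* (E2) *holds on all of $C$, and $\limsup_n\|x_n\|>0$ for every starting point.*

*Proof* The hypotheses imply $\alpha_n\to0$. Put
$$K_0=\frac{\beta_++\beta_-}{\beta_+-\beta_-},\qquad K_1=\frac{2\beta_+\beta_-}{\beta_+-\beta_-},\qquad K_2=(|K_0|+2)^2.$$
Writing $\beta_j=\beta_{j,N}$, we have the resonance identity
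$$\beta_j\big(1-(-1)^jK_0\big)=-(-1)^jK_1.\tag{3.6}$$

**Step 1.** We construct a nonexpansive mapping of $\mathbb R^3$.

For small $\psi>0$, put $\delta=\psi^{\theta-1}$ and
$$\begin{aligned}
w(t,a)&=\delta(t-\psi|a|),\\
B_1(t,a)&=\delta^2(t-2\psi|a|+K_0\psi a),\\
B_2(t,a)&=\delta^2\psi(\psi a-K_0t)+K_2\delta^4\psi^2a .
\end{aligned}$$
Let $\Delta$ denote the difference of values at two points. In the next expression the terms containing $K_0$ cancel. Since $|\Delta|a||\le|\Delta a|$, we get
$$\Delta B_1\Delta t+\Delta B_2\Delta a\ge(\Delta w)^2+K_2\delta^4\psi^2(\Delta a)^2.$$
On the other hand,
$$B_1=\delta w+\delta^2\psi(K_0a-|a|),\qquad B_2=-K_0\delta\psi w+\delta^2\psi^2(a-K_0|a|+K_2\delta^2a).$$
For small $\psi$ this gives
$$|\Delta B_1|+|\Delta B_2|\le\tfrac12|\Delta w|+(|K_0|+2)\delta^2\psi|\Delta a|.$$
Combining the two estimates, we obtain
$$(\Delta B_1)^2+(\Delta B_2)^2+(\Delta w)^2\le2(\Delta B_1\Delta t+\Delta B_2\Delta a).\tag{3.7}$$

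For $0\le\chi\le1$, let $\pi=\pi(t,a)$ be the projection of $\delta^{-2}B_1(t,a)$ onto $[-\chi,\chi]$. Define
$$Q_{\psi,\chi}(t,a,q)=\big(t-B_1(t-\pi,a),\ a-B_2(t-\pi,a),\ w(t-\pi,a)\big).$$
Both $\pi$ and $B_1(t-\pi,a)=B_1(t,a)-\delta^2\pi$ are nondecreasing functions of $B_1(t,a)$. Their increments therefore have a nonnegative product. So (3.7), applied at the points $(t-\pi,a)$, remains true when $\Delta(t-\pi)$ is replaced by $\Delta t$. This proves that $Q_{\psi,\chi}$ is nonexpansive.

For small $\psi$, the definition also gives:

- **(Q1)** $Q_{\psi,\chi}$ fixes $(t,0,0)$ when $|t|\le\chi$.
- **(Q2)** $\|Q_{\psi,\chi}x-Q_{\psi,0}x\|\le\chi$.
- **(Q3)** $\|Q_{\psi,\chi}x-x\|\le c\delta$ when $x=(t,a,0)$ and $\|x\|\le1$.

**Step 2.** We define the instance.

Choose $1=n_0<n_1<n_2<\cdots$ with $\alpha_{n_k}^{4\theta-3}\le c\lambda_{n_k}$ for $k\ge1$. Put $\psi_k=\alpha_{n_k}$ and $\delta_k=\psi_k^{\theta-1}$. We take the indices so sparse that $\psi_k$ decreases, Step 1 applies to every $\psi_k$, and
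$$\psi_k+\delta_k\le2^{-k-2}/n_{k-1}.\tag{3.8}$$

Let $C$ be the closed unit ball of $H=\mathbb R\oplus\ell^2\oplus\ell^2$, with points $(t,a,q)$. Put $Q_0(t,a,q)=(t,a,0)$. For $k\ge1$, let $Q_k$ act as $Q_{\psi_k,\psi_{k+1}}$ on the coordinates $(t,a_k,q_k)$ and leave the others unchanged. Each $Q_k$ is nonexpansive and fixes $0$. By (Q3) and (3.8), the limit
$$S_N=\lim_{k\to\infty}Q_k\cdots Q_1Q_0$$
exists uniformly on $C$. It is a nonexpansive self-mapping of $C$ that fixes $0$.

Take $S_i=I$ for $i<N$, $\Theta=h=0$, $F=I$, $\mu=\gamma=1$ and $f=0$. Finally, put
$$T(t,a,q)=(t,-a,0),\qquad S(t,a,q)=P_C(\tfrac12,-a,0).$$

**Step 3.** Condition (E2) holds on $C$, with $\Omega=\{0\}$.

First let $x=(t,0,0)$ with $0<|t|\le1$, and take the least $k\ge1$ with $|t|>2\psi_{k+1}$. In the computation of $S_Nx$, each $Q_j$ acts at a point with $a_j=0$. It therefore multiplies the first coordinate by a factor in $[1-\delta_j^2,1]$. By (3.8), that coordinate always has modulus at least $\frac34|t|$. Hence the $q_k$-coordinate of $S_Nx$ has modulus at least
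$$\delta_k\big(\tfrac34|t|-\psi_{k+1}\big)\ge\tfrac14\delta_k|t|.$$
Either $k=1$ or $|t|\le2\psi_k$. In both cases $|t|^\theta\le c\|x-S_Nx\|$.

For a general $x=(t,a,q)\in C$, we have $\|(a,q)\|\le\|x-Tx\|$. Since $I-S_N$ is $2$-Lipschitz, it follows that
$$\|x\|^\theta\le c\,(\|x-Tx\|+\|x-S_Nx\|).$$

**Step 4.** If $x_n\to0$, then a two-dimensional model orbit stays small.

Assume that $x_n\to0$, and fix $0<\varepsilon<1/(3+|K_0|)$. Constants below are independent of $\varepsilon$ and $k$. For large $k$, let $J=\{m,\dots,n\}$ be a $1$-window with $n=n_k$. Write $\psi=\psi_k$ and $\delta=\delta_k$. Since $\delta^2\psi=\alpha_n^{2\theta-1}$, the hypothesis and Lemma 2.4 give, for large $k$,
$$\lambda_j\le b\varepsilon\delta^2\psi,\qquad j\in J.\tag{3.9}$$

Starting from $t_m=z_m=0$, define
$$\begin{aligned}
t_{j+1}&=\tfrac12\lambda_j(1-\alpha_j)+(1-\lambda_j)(t_j-\beta_jB_1),\\
z_{j+1}&=(1-\alpha_j\lambda_j)z_j-(1-\lambda_j)\beta_j(-1)^jB_2,
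\end{aligned}\tag{3.10}$$
where $B_1$ and $B_2$ are evaluated at $(t_j,(-1)^jz_j)$. Let $\xi_j\in H$ have coordinates $t=t_j$ and $a_k=(-1)^jz_j$, and all others zero. As long as $\|\xi_j\|\le\frac12$, (3.10) is Algorithm 1.1 with $S_N$ replaced by $Q_{\psi,0}$ acting on $(t,a_k,q_k)$.

We claim that, for large $k$,
$$|t_j|\le(3+|K_0|)\varepsilon\psi,\qquad|z_j|\le\varepsilon,\qquad m\le j\le n+1.\tag{3.11}$$
Suppose that this holds up to an index $j\le n$. Then
$$|t_{j+1}|\le\lambda_j+(1-\beta_j\delta^2)|t_j|+\beta_j\delta^2(2+|K_0|)\varepsilon\psi ,$$
and (3.9) gives the first bound at $j+1$.

For $m\le i\le j$ we have $|t_i|\le\psi_k$, so $Q_0,\dots,Q_{k-1}$ fix $\xi_i$ by (Q1). By (Q2), (Q3) and (3.8),
$$\|\Phi_{i,\alpha_i}\xi_i-\xi_{i+1}\|\le\psi_{k+1}+c\sum_{l>k}\delta_l\le c\,2^{-k}/n_k .$$
The mappings $\Phi_{i,\alpha_i}$ are nonexpansive, so $\|x_{j+1}-\xi_{j+1}\|\le\|x_m\|+c\,2^{-k}$. Hence
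$$|z_{j+1}|\le2\sup_{i\ge m}\|x_i\|+c\,2^{-k}\le\varepsilon$$
for large $k$. This proves (3.11).

**Step 5.** The bounds (3.11) are impossible for small $\varepsilon$.

Put $\Pi_j=z_j+\psi t_j$ and $v_j=(1-\lambda_j)(t_j-\psi z_j)$. Since $|z_j|\ge z_j$,
$$\psi B_1+(-1)^jB_2\le\delta^2\psi\big(1-(-1)^jK_0\big)(t_j-\psi z_j)+K_2\delta^4\psi^2z_j .$$
For large $k$ we also have $\frac12(1-\alpha_j)-t_j\ge\frac14$. Thus (3.10) and the resonance identity (3.6) give
$$\Pi_{j+1}-\Pi_j\ge\tfrac14\psi\lambda_j-\varepsilon\alpha_j\lambda_j-K_2\varepsilon\delta^4\psi^2+K_1\delta^2\psi(-1)^jv_j.\tag{3.12}$$

By (3.9)–(3.11), $|v_j|\le c\varepsilon\psi$ and $|v_{j+1}-v_j|\le c\varepsilon\delta^2\psi$. Pairing consecutive terms, we get
$$\Big|\sum_J(-1)^jv_j\Big|\le c\varepsilon\big(\psi+|J|\delta^2\psi\big).$$
The choice of $n_k$ and the monotonicity of $\alpha_j\lambda_j$ give
$$|J|\delta^4\psi^2=|J|\alpha_n^{4\theta-2}\le c|J|\alpha_n\lambda_n\le c.$$
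Finally, $\psi\Lambda\ge e^{-2K}$ by Lemma 2.4. Summing (3.12) over $J$ now yields
$$\Pi_{n+1}\ge\tfrac14e^{-2K}-c\varepsilon .$$
But (3.11) gives $\Pi_{n+1}\le c\varepsilon$. For small $\varepsilon$ this is a contradiction, so $x_n\not\to0$. ∎

The three theorems combine into the characterization announced in Section 1.

**Corollary 3.1** *Fix $\theta>1$ and parameter sequences satisfying* (A1)–(A3). *Say that Algorithm 1.1 solves a class of problems if it converges strongly to the solution of every solvable instance in the class, from every starting point.*

(a) *It solves Problem 1.1 under* (E1) *if and only if $\lambda_n=o(\alpha_n^{2\theta-1})$.*

(b) *If* (A4) *holds, it solves Problem 1.1 under* (E2) *if and only if $\lambda_n=o(\alpha_n^{2\theta-1})$.*

(c) *If $\beta_{n,N}$ alternates between two distinct values, it solves Problem 1.1 under* (E2) *if and only if $\lambda_n=o(\alpha_n^{4\theta-3})$.*

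*The same statements hold for Problem 1.2, with $\alpha_n\to0$ added to each condition. The error bounds may be imposed either near the solution or on all of $C$.*

*Proof* Sufficiency is Theorem 3.1. Since (E1) implies (E2), Theorem 3.2 shows that $\lambda_n=o(\alpha_n^{2\theta-1})$ is necessary in all three cases. Theorem 3.3 then gives necessity in (c), because $0$ solves both problems when $\Omega=\{0\}$.

It remains to show that Problem 1.2 requires $\alpha_n\to0$. Take $C=[0,1]$, $T=S_i=F=I$, $\Theta=h=0$, $S\equiv0$, $f\equiv1$ and $\mu=\gamma=1$. Then (E1) holds and $\Xi=\{0\}$. The iterates satisfy $x_{n+1}=\lambda_n\alpha_n+(1-\lambda_n)x_n$, so they tend to $\lim_n\alpha_n$. ∎

**Remark 3.3** The last example also shows that the cluster point hypothesis cannot be deleted from [1, Theorem 3.2]. For a related scheme, it was observed in [7] that nonvanishing relative weights lead to the solution of a regularized problem.

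## 4 Applications

Let $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-s}$, where $a,s>0$ and $a+s\le1$. Then (A1) and (A2) hold, and the conditions of Corollary 3.1 read $a>(2\theta-1)s$ and $a>(4\theta-3)s$.

**Example 4.1** Let $\theta=2$.

(a) Take $(a,s)=(\frac34,\frac14)$. On the instance of Theorem 3.2, no orbit of Algorithm 1.1 converges to $x^*$, for any inner parameters satisfying (A3). Replacing the redundant projection $S_N$ by $I$ changes neither problem. By Remark 3.1, it makes every orbit converge to $x^*$.

(b) Take $(a,s)=(\frac45,\frac15)$. With constant inner parameters, Algorithm 1.1 solves both problems under (E2). If $\beta_{n,N}$ alternates between $0.499$ and $0.501$, there is an instance satisfying (E2) on which even $d(x_n,\Omega)$ fails to tend to zero.

The joint bound holds automatically for semialgebraic data in finite dimension. This includes constraints $S_i=P_C(I-\lambda A_i)$ of the kind considered in [1, Section 4], whenever $C$ and the inverse strongly monotone operators $A_i$ are semialgebraic.

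**Theorem 4.1** *Let $H=\mathbb R^d$, and let $C,T,S_i,\Theta,h$ be semialgebraic. Assume that $\Xi\neq\emptyset$ and that* (A3) *holds. With*
$$\lambda_n=(n+1)^{-1/2},\qquad\alpha_n=1/\log(n+2),$$
*Algorithm 1.1 converges to the solution of Problem 1.2 from every starting point.*

*Proof* The set $\Xi$ is closed and convex, so the solution $x^*$ exists by strong monotonicity. By the Tarski–Seidenberg theorem, the continuous functions $\mathcal R$ and $d(\cdot,\Omega)$ are semialgebraic. They have the same zeros in $C$.

The Łojasiewicz inequality [16, Corollary 2.6.7] states the following. If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $u^{-1}(0)\subset v^{-1}(0)$, then $|v|^\theta\le c|u|$ for some $\theta\ge1$. Hence (E2) holds near $x^*$.

The given sequences satisfy (A1), (A2), $\alpha_n\to0$ and $\lambda_n=o(\alpha_n^q)$ for every $q$. Theorem 3.1(c) therefore applies. ∎

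## 5 Concluding remarks

Under (A1)–(A3), the cluster point hypothesis of [1] can be replaced by explicit conditions on the parameters. For $\theta>1$ these conditions are exact in the three settings of Corollary 3.1. The exponents $\theta$, $2\theta-1$ and $4\theta-3$ arise from applying the map $\theta\mapsto2\theta-1$ twice. The first loss comes from the inner loop, even when its constraints are redundant. The second comes from oscillation of the inner weights, and Theorem 3.1(a) shows that it cannot occur under (E1).

Two questions remain open. Under (E2), for inner parameters that neither satisfy (A4) nor alternate, we prove only that the condition with exponent $2\theta-1$ is necessary and the one with exponent $4\theta-3$ is sufficient. Also, the instance in Theorem 3.3 is infinite-dimensional and depends on the parameter sequences. We have not determined whether the second loss occurs in finite dimension, in particular for semialgebraic data.
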